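# The Concave-Convex Procedure Stops after Logarithmically Many Iterations, in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Concave-Convex Procedure (CCCP) is a standard solver for ramp-loss, transductive and latent structural support vector machines (SVM). It converges linearly on each such program, and even stops after finitely many iterations. However, the known rate depends on the program, and for kernel machines the known bound on the number of iterations is exponential in the number $n$ of examples. We prove logarithmic bounds that do not depend on the dimension. For independent examples and a start near a regular local minimizer of the expected objective, CCCP converges at the linear rate $\rho$ of the expected problem. It reaches an exact fixed point within $\log n/\log(1/\rho)+O(1)$ iterations, and this count is sharp up to the additive constant. For an arbitrary training set, a Gaussian perturbation of the loss offsets, of any fixed size, makes CCCP stop within $O(\log n)$ iterations from every start. Both results hold with probability arbitrarily close to one. The main tool is a dimension-free concentration inequality that holds around a data-dependent point down to the scale $1/n$.

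## 1 Introduction

Several nonconvex variants of the SVM are trained by solving a d.c. (difference of convex functions) program

$$\min_{x\in X}\ u(x)-v(x),\qquad u(x)=\frac\lambda2|x|^2+\frac1n\sum_{i=1}^n g_i(x),\qquad v(x)=\frac1n\sum_{i=1}^n h_i(x).\tag{1}$$

Here $X$ is a separable Hilbert space, $\lambda>0$, and example $i$ contributes two convex piecewise-linear functions

$$g_i(x)=\max_{j\le m}\big(\langle a_{ij},x\rangle+b_{ij}\big),\qquad h_i(x)=\max_{j\le m}\big(\langle a'_{ij},x\rangle+b'_{ij}\big).\tag{2}$$

We scale the objective so that all slopes $a_{ij},a'_{ij}$ have norm at most 1. The Concave-Convex Procedure [2] iterates

$$x^{t+1}=\operatorname*{argmin}_x\ u(x)-\langle v'(x^t),x\rangle,\tag{3}$$

where the subgradient $v'(x)$ is formed by averaging the active slopes of each $h_i$. Ramp-loss SVM [3], transductive SVM [4], and structural SVM with hidden variables [5] or with a tighter bound [6] have this form when the bias is regularized and there are no side constraints.

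Convergence of CCCP to critical points is established in [7] and [8], and [8] asks for the rate. For smooth programs the local rate is the spectral radius of a Jacobian [9]. Yen, Peng, Wang and Lin [1] treat (1) as block coordinate descent and obtain linear convergence. Later work gives rates under Łojasiewicz-type inequalities [10, 11] and sublinear bounds for approximate stationarity [12, 13, 14].

These results do not say how the work of running (3) to completion grows with $n$. Since $v$ is polyhedral, the stopping time

$$T=\min\{t:\ x^{t+1}=x^t\}$$

is finite [7]. A linear rate is therefore informative only if its constants are controlled, and they cannot be controlled for all programs. For example, take $X=\mathbb R$, $\lambda=1$, $g_i=0$ and $h_i(x)=\max\{0,x-(i-\frac32)/n\}$. Then $x^0=0$ gives $x^t=t/n$ until $T=n$. Counting linearizations bounds $T$ by $O(n^d)$ in dimension $d$, and only exponentially for kernel machines. Yet experiments need a handful of iterations [4].

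A natural explanation is that (3) imitates the same iteration on the expected objective, which is often smooth. Arguments of this kind give linear convergence down to the statistical error, typically $n^{-1/2}$ [15]. For smooth losses, empirical and expected critical points correspond one to one [16]. For nonsmooth losses there are consistency results [17], but the correspondence can fail [18]. CCCP does not stop at the scale $n^{-1/2}$, where about $\sqrt n$ examples can still change their active piece. It must be followed to the scale $1/n$.

In this paper we follow it to that scale and prove three results.

- For independent examples, near a regular local minimizer of the expected objective, CCCP has the linear rate $\rho$ of the expected problem and $T\le\log n/\log(1/\rho)+O(1)$. Equality holds unless the start is close to a certain proper subspace (Theorem 4.1).
- For i.i.d. examples, if all critical points of the expected objective are regular, then $T=O(\log n)$ simultaneously for all starts (Theorem 4.3).
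- For **every** program (1), after a Gaussian perturbation of size $\sigma$ of the offsets, $T\le C(1+\log n)$ for all starts with probability at least $1-\delta$. The constant depends only on $\lambda,m,\sigma,\delta$ (Theorem 4.5). This is a smoothed analysis in the spirit of [19], with the slopes left adversarial.

The difficulty is that the last iterations take place around a point chosen by the data, and a union bound over its possible locations costs too much. We construct such a point one scale at a time and show that it is stable when many examples are replaced. We then deduce concentration from stability. That stability yields generalization is classical [20]. Our argument combines the tuple counting of Clarkson and Shor [21] with sample compression by the perceptron [22].

## 2 CCCP as a Perturbed Linear Iteration

This section records two deterministic facts about (3) and defines the linear iteration that it will be compared with.

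Since $v'(x^t)\in\partial u(x^{t+1})$ and $u$ is $\lambda$-strongly convex,

$$|x^{t+1}|\le\frac2\lambda,\qquad (u-v)(x^{t+1})\le(u-v)(x^t)-\frac\lambda2|x^{t+1}-x^t|^2.\tag{4}$$

In particular $x^0,\dots,x^T$ are distinct.

Call the list $z$ of slopes and offsets of one example a *term*, and write $g_z,h_z$ for its two functions. Let $N(c,r)$ be the set of terms for which $g_z$ or $h_z$ is nondifferentiable somewhere in the closed ball $B(c,r)$. Any other term has constant gradients on that ball. The next iterate is determined by the active pieces of the $h_i$, so

$$\text{if at most $k$ of the $n$ terms lie in $N(c,r)$, then at most $2^{mk}$ of }x^0,\dots,x^{T-1}\text{ lie in }B(c,r).\tag{5}$$

For the same reason $T\le2^{mn}$ always holds.

Now let the sample $S=(Z_1,\dots,Z_n)$ consist of independent random terms, not necessarily identically distributed. Subtracting constants, which does not affect (3), we assume $g_i(0)=h_i(0)=0$. Put

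$$U=\mathbb Eu,\qquad V=\mathbb Ev,\qquad F=U-V,\qquad R=2/\lambda+1.$$

By dominated convergence, $V$ and $U-\frac\lambda2|\cdot|^2$ are weakly sequentially continuous.

Maurer's inequality [23] states that, for 1-Lipschitz $\psi_i:\mathbb R^m\to\mathbb R$, maps $t_i$ into $\mathbb R^m$, and independent random signs,
$$\mathbb E\sup_x\sum_i\epsilon_i\psi_i(t_i(x))\le\sqrt2\,\mathbb E\sup_x\sum_{i,j}\epsilon_{ij}t_{ij}(x).$$
Together with symmetrization it gives

$$\mathbb E\sup_{|x|\le R}|u(x)-U(x)|\le6R\sqrt{m/n},\quad\text{and the same for }v-V.\tag{6}$$

A point $x^*$ is *critical* for $F$ if $\partial U(x^*)\cap\partial V(x^*)\ne\emptyset$.

**Definition 2.1.** Let $L\ge1$. A critical point $x^*$ is *$L$-regular* if

(i) $\sum_i\mathbb P(Z_i\in N(c,r))\le Lnr$ whenever $B(c,r)\subset B(x^*,1/L)$;

(ii) on $B(x^*,1/L)$, the Hessians of $U$ and $V$ exist, have norm at most $L$, and are $L$-Lipschitz;

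(iii) $H=\nabla^2F(x^*)$ has an inverse of norm at most $L$.

It is *regular* if it is $L$-regular for some $L$. Saddle points are allowed.

At such a point set

$$A=\nabla^2U(x^*),\qquad A'=\nabla^2V(x^*),\qquad M=A^{-1}A',\qquad\|x\|=\langle x,Ax\rangle^{1/2}.$$

The operator $M$ is the Jacobian of CCCP for $U-V$, as in [9]. It is self-adjoint and positive semidefinite for the inner product of $\|\cdot\|$, and $\sqrt\lambda|x|\le\|x\|\le\sqrt L|x|$. Since $(I-M)^{-1}=H^{-1}A$, the spectrum of $M$ is at distance at least $L^{-2}$ from 1. Taylor's formula gives

$$|\nabla F(x)|\ge|x-x^*|/L-L|x-x^*|^2\quad\text{on }B(x^*,1/L),\tag{7}$$

so every other critical point is at distance at least $L^{-2}$ from $x^*$.

In the next section we show that $x^{t+1}-c\approx M(x^t-c)$ for a suitable random center $c$, until $|x^t-c|$ is of order $1/n$. From then on (5) applies with bounded $k$.

Unless stated otherwise, $C$ denotes constants that depend only on $\lambda,m,L$ and may change from line to line.

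## 3 Linearization down to Scale 1/n

Fix $r>0$. For $x,y\in X$ define the second difference

$$\Delta_{x,y}(z)=g_z(x)+g_z(y)-2g_z\Big(\frac{x+y}2\Big)\in[0,|x-y|],$$

and let $\mathcal F(c)=\{\Delta_{x,y}/(10r):x,y\in B(c,5r)\}$. The functions in $\mathcal F(c)$ take values in $[0,1]$ and vanish outside $N(c,5r)$. Everything below also applies with $h_z$ in place of $g_z$. We write $\nu f=\int f\,d\nu$.

**Lemma 3.1.** *Let $k\ge1$, $0<\varepsilon\le1$ and $w>0$. For a finite measure $\nu$ on terms put*

$$W_{c,\nu}(z_1,\dots,z_k)=\sup_{f\in\mathcal F(c)}\ \prod_{l=1}^k\frac{f(z_l)}{\nu f+\varepsilon w}.$$

*If $\nu(N(c,5r))\le w$, then, with $C$ depending only on $m$,*

$$\int W_{c,\nu}\,d\nu^k\le\beta:=\exp\Big(-\frac{\varepsilon k}4+\frac C{\varepsilon^2}\log\frac{2k}\varepsilon\Big).$$

*Proof.* Restrict $\nu$ to $N(c,5r)$ and divide it by $w$. We may then assume that $w=1$ and that $\nu$ has mass at most 1.

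For every $\theta=(x-c,y-c)/(10r)\in X^2$ let $f_\theta=\min\{1,\Delta_{x,y}/(10r)\}$. Each member of $\mathcal F(c)$ is some $f_\theta$ with $|\theta|\le1$. Let $e_1(z),\dots,e_{2m}(z)$ be the vectors $(a,0)$ and $(0,a)$, where $a$ runs over the slopes of $g_z$. Then

$$|f_\theta(z)-f_{\theta'}(z)|\le4\max_j|\langle\theta-\theta',e_j(z)\rangle|.\tag{8}$$

Put $\eta=\varepsilon/32$. The operator $Q=\sum_j\int e_j\otimes e_j\,d\nu$ has trace at most $2m$. Its eigenvectors with eigenvalue above $\eta^2$ therefore span a space $Y$ of dimension at most $2m/\eta^2$. Fix an $\eta$-net of the unit ball of $Y$ with at most $(3/\eta)^{2m/\eta^2}$ points.

Given $z_1,\dots,z_k$ and $\theta=\theta_Y+\theta_\perp$ in the unit ball, choose a net point $p$ within $\eta$ of $\theta_Y$. Approximate $\theta_\perp$ as follows, starting from $q=0$. While some pair $(l,j)$ has $|\langle\theta_\perp-q,e_j(z_l)\rangle|>\eta$, add to $q$ the projection of $\pm\eta e_j(z_l)$ on $Y^\perp$, with the sign of that inner product. Each update lowers $|\theta_\perp-q|^2$ by at least $\eta^2$. So there are at most $\eta^{-2}$ updates, and at the end $|\theta_\perp-q|\le1$.

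Let $\theta'=p+q$. By (8), $|f_\theta-f_{\theta'}|\le8\eta=\varepsilon/4$ at every $z_l$. By (8) and Cauchy–Schwarz,

$$\nu|f_\theta-f_{\theta'}|\le4\eta+4\langle\theta_\perp-q,Q(\theta_\perp-q)\rangle^{1/2}\le\varepsilon/4.$$

Hence $f_\theta(z_l)/(\nu f_\theta+\varepsilon)\le\psi(z_l)$ for all $l$, where

$$\psi=\frac{f_{\theta'}+\varepsilon/4}{\nu f_{\theta'}+3\varepsilon/4},\qquad\psi\le\frac2\varepsilon,\qquad\nu\psi\le1-\frac\varepsilon4.$$

The point $\theta'$ is described by $p$ and the list of triples $(l,j,\pm)$ used in the updates. There are at most $(3/\eta)^{2m/\eta^2}(4mk+1)^{1/\eta^2}$ descriptions, and $W_{c,\nu}$ is at most the sum of $\prod_l\psi(z_l)$ over all of them.

For a fixed description, $\psi$ depends on $s\le\eta^{-2}$ of the variables $z_l$. Integrating the other variables first bounds its contribution by

$$(2/\varepsilon)^s(1-\varepsilon/4)^{k-s}\le(3/\varepsilon)^{1/\eta^2}e^{-\varepsilon k/4}.$$

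Summing over descriptions proves the lemma. □

Only about $nr$ terms matter in a ball of radius $r$. The next lemma shows that they behave typically even if the data choose the ball, provided the choice is stable.

**Lemma 3.2.** *Let $x^*$ be $L$-regular, let $r\le1/(10L)$, and let $K=nr$ exceed a constant depending on $m$. Put $\Omega=B(x^*,3/(10L))$. Let $c(S)$ be a measurable function of the sample. Call $S$ stable if every $S'$ that differs from $S$ in at most $K^{4/5}$ terms has $c(S')\in\Omega$ and $|c(S')-c(S)|\le r$. Outside an event of probability at most $e^{-\sqrt K}$, every stable $S$ has the following properties.*

*(a) At most $15LK$ of its terms lie in $N(c(S),6r)$.*

*(b) For all $x,y\in B(c(S),3r)$, $p\in\partial u(x)$ and $q\in\partial u(y)$,*

$$|p-q-\nabla U(x)+\nabla U(y)|\le361LK^{-1/10}r,$$

*and the same holds for $v$ and $V$.*

*Proof.* Put $\varepsilon=K^{-1/5}$, $k=\lfloor\varepsilon K\rfloor$ and $w=16LK$. Let $\mu_S=\sum_i\delta_{Z_i}$ and $\mu=\mathbb E\mu_S$. By (i), $\mu(N(c,7r))\le7LK$ for $c\in\Omega$.

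Let $Z'$ be an independent copy of the sample. For an ordered $k$-tuple $I$ of distinct indices, let $S^I$ be $S$ with $Z_I$ replaced by $Z'_I$. The pair $(S^I,Z_I)$ has the law of $(S,Z'_I)$, and $(S^I,Z'_I)$ has the law of $(S,Z_I)$. So for every measurable $\Psi\ge0$,

$$\mathbb E\sum_I\Psi(S^I,Z_I)\le\mathbb E\int\Psi(S,\cdot)\,d\mu^k,\tag{9}$$

$$\mathbb E\sum_I\Psi(S^I,Z'_I)\le\mathbb E\int\Psi(S,\cdot)\,d\mu_S^k.\tag{10}$$

Choosing the indices one at a time shows that, for $p_1,\dots,p_n\in[0,1]$,

$$\sum_I\prod_{i\in I}p_i\ge\Big(\sum_ip_i-k\Big)_+^k.\tag{11}$$

*Counting terms.* Suppose $S$ is stable and (a) fails. Then at least $(14LK)^k$ tuples $I$ have $c(S^I)\in\Omega$ and all entries of $Z_I$ in $N(c(S^I),7r)$. By (9), the expected number of such tuples is at most $(7LK)^k$. So this case has probability at most $2^{-k}$.

Next consider $f=\Delta_{x,y}/(10r)$ with $x,y\in B(c(S),4r)$. If $S$ is stable, then $f\in\mathcal F(c(S^I))$ for every $I$ and every value of $Z'$.

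*Upper deviations.* Suppose $S$ is stable and some such $f$ has $\mu_Sf\ge\mu f+\varepsilon w+2k$. By (11),

$$\sum_I\mathbf 1\{c(S^I)\in\Omega\}\,W_{c(S^I),\mu}(Z_I)\ge\Big(\frac{\mu_Sf-k}{\mu f+\varepsilon w}\Big)^k\ge1.$$

By (9) and Lemma 3.1, the left side has expectation at most $\beta$. So this case has probability at most $\beta$.

*Lower deviations.* Suppose $S$ is stable, (a) holds, and some such $f$ has $\mu f\ge\mu_Sf+\varepsilon w+2k$. Define

$$\Psi(S,\cdot)=\mathbf 1\{\mu_S(N(c(S),5r))\le w\}\,W_{c(S),\mu_S}.$$

For every $I$ we have $\mu_{S^I}(N(c(S^I),5r))\le15LK+k\le w$ and $\mu_{S^I}f\le\mu_Sf+k$. Apply (11) to the means of $f(Z_i')$, with $S$ and $f$ held fixed. This gives

$$\mathbb E\Big[\sum_I\Psi(S^I,Z'_I)\ \Big|\ S\Big]\ge\Big(\frac{\mu f-k}{\mu_Sf+k+\varepsilon w}\Big)^k\ge1.$$

By (10) and Lemma 3.1 with $\nu=\mu_S$, this case also has probability at most $\beta$.

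We have $\varepsilon k\sim K^{3/5}$ and $\varepsilon^{-2}=K^{2/5}$. The total failure probability for $g$ and $h$ is thus at most $2^{-k}+4\beta\le e^{-\sqrt K}$ for large $K$. For any remaining stable sample, all second differences of $u-U$ and $v-V$ on $B(c(S),4r)$ are bounded in absolute value by

$$10r(\varepsilon w+2k)/n\le180L\varepsilon r^2.$$

*Subgradients.* Take $x,y,p,q$ as in (b), a unit vector $e$, and $t=\sqrt\varepsilon\,r$. By convexity,

$$t\langle p-q,e\rangle\le u(x+te)+u(y-te)-u(x)-u(y).$$

The right side is the difference of two second differences with the same midpoint. Replacing $u$ by $U$ and using (ii) bounds it by

$$t\langle\nabla U(x)-\nabla U(y),e\rangle+Lt^2+360L\varepsilon r^2.$$

Divide by $t$ and maximize over $e$. The proof for $v$ is the same. □

We now construct stable centers. Concentration at the larger scales supplies the stability needed for concentration at the next smaller one.

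**Lemma 3.3.** *Let $x^*$ be $L$-regular. There are positive $r_*,K_0,C$, depending only on $\lambda,m,L$, such that the following holds. Let $K_0\le K\le\sqrt n$, and put*

$$\kappa=K/n,\qquad\omega(s)=s^2+\kappa^{1/10}s^{9/10}+\kappa.$$

*With probability at least $1-3e^{-\sqrt K}$ there is a point $c$ with $|c-x^*|\le Cn^{-1/10}$ such that*

*(a) for $s\le r_*$, at most $Cn\max\{s,\kappa\}$ terms lie in $N(c,s)$;*

*(b) every CCCP step $x\mapsto x^+$ with $|x-c|\le r_*$ satisfies*

$$\|x^+-c-M(x-c)\|\le C\omega(\|x-c\|).$$

*Proof.* Let $r_0=1/(480L^2)$ and $r_j=2^{-j}r_0$. We take $K_0$ large, so that $n\ge K_0^2$ is large and $\kappa\le1/K_0$ is small. Define $J\ge0$ by $\kappa\le r_J<2\kappa$. Define $u'$ by averaging active slopes, as for $v'$, and put

$$G=u'-v',\qquad\Phi(x)=x-H^{-1}G(x),\qquad c_0=x^*,\qquad c_{j+1}=\Phi(c_j).$$

The vector $G(x^*)$ has mean $\nabla F(x^*)=0$, and $\mathbb E|G(x^*)|\le2/\sqrt n$. Replacing one term changes $G$ by at most $4/n$ at every point. By the bounded differences inequality,

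$$|G(x^*)|\le n^{-1/10}\tag{12}$$

fails with probability at most $\exp(-n^{4/5}/32)\le e^{-\sqrt K}$.

Call level $j$ *good* if the conclusions of Lemma 3.2 hold with center $c_j$ and radius $r_j$. Suppose that (12) holds and that levels $0,\dots,j-1$ are good, where $j\le J+1$. We claim that

$$|c_{i+1}-c_i|\le r_i\quad(i\le j),\tag{13}$$

$$|\Phi(x)-\Phi(y)|\le r_i/4\quad\text{for }x,y\in B(c_i,3r_i)\quad(i<j).\tag{14}$$

For $i=0$, (13) follows from (12). If (13) holds up to some $i<j$, then $B(c_i,3r_i)\subset B(x^*,5r_0)$. On this ball $\nabla^2F$ is within $10Lr_0$ of $H$. Since level $i$ is good,

$$|\Phi(x)-\Phi(y)|\le L\big(60Lr_0+722LK^{-1/10}\big)r_i\le r_i/4.$$

This is (14) for $i$. Applied to $c_i$ and $c_{i+1}$, it gives (13) for $i+1$, and the claim follows.

Under the same assumptions, with $j\le J$, let $S'$ differ from $S$ in at most $(nr_j)^{4/5}$ terms. Its map $\Phi'$ is everywhere within $4LK^{-1/5}r_j\le r_j/4$ of $\Phi$. By (14), its centers satisfy, for $i<j$,

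$$|c_i'-c_i|\le r_i\ \Longrightarrow\ |c'_{i+1}-c_{i+1}|\le r_i/4+r_j/4\le r_{i+1}.$$

Hence $|c'_j-c_j|\le r_j$ and $|c_j'-x^*|\le3r_0$, so $S$ is stable for $c_j$ and $r_j$. By Lemma 3.2, the probability that (12) holds and $j$ is the first level that is not good is at most $e^{-\sqrt{nr_j}}$. These probabilities sum to at most $2e^{-\sqrt K}$ over $j\le J$.

Assume from now on that (12) holds and all levels up to $J$ are good. Put $c=c_J$. By (13), $|c-c_j|\le2r_j$ for $j\le J$, and $|G(c)|\le C\kappa$. Level 0, applied to $c$ and $x^*$, gives $|\nabla F(c)|\le Cn^{-1/10}$. By (7), $|c-x^*|\le Cn^{-1/10}$.

Given $s\le r_0$, take the largest $j\le J$ with $r_j\ge s$. Then $B(c,s)\subset B(c_j,3r_j)$ and $r_j\le2\max\{s,\kappa\}$. This proves (a).

If $|x-c|=s$, the error in Lemma 3.2(b) for $x$ and $c$ at level $j$ is at most $Cn^{-1/10}r_j^{9/10}\le C\omega(s)$. Also,

$$|\nabla U(x)-\nabla U(c)-A(x-c)|\le L(s+Cn^{-1/10})s\le C\omega(s),$$

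and likewise for $V$. So for all $p\in\partial u(x)$ and $q\in\partial v(x)$,

$$|p-u'(c)-A(x-c)|\le C\omega(s),\qquad|q-v'(c)-A'(x-c)|\le C\omega(s).\tag{15}$$

Finally let $q=v'(x)\in\partial u(x^+)$. Strong convexity and (15) give

$$\lambda|x^+-c|\le|q-u'(c)|\le|q-v'(c)|+|G(c)|\le C(s+\kappa).$$

If $s\le r_*$ with $r_*$ small, and $K_0$ is large, then $|x^+-c|\le r_0$. We may therefore apply the first inequality of (15) at $x^+$ and the second at $x$. Subtracting gives $|A(x^+-c)-A'(x-c)|\le C\omega(s)$, which implies (b). □

## 4 Convergence Theorems

Let $x^*$ first be an $L$-regular local minimizer of $F$. Then $H\succeq0$, so the spectral radius $\rho$ of $M$ is at most $1-L^{-2}$. Let $\Pi$ be the projection on $\ker(M-\rho I)$ that is orthogonal for $\|\cdot\|$.

This projection is nonzero. Indeed, weak continuity of $V$ and Taylor's formula give $\langle e_k,A'e_k\rangle\to0$ whenever $e_k\to0$ weakly. So $A'$ and $M$ are compact, and $\rho$ is an eigenvalue.

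**Theorem 4.1.** *Let $x^*$ be an $L$-regular local minimizer with $\rho>0$. There are $r,C_0>0$, depending only on $\lambda,m,L,\rho$, with the following property. For all $\delta,b>0$ there is $C'$, depending in addition only on $\delta$ and $b$, such that if $n\ge C'$, then with probability at least $1-\delta$ every start with $\|x^0-x^*\|\le r$ satisfies:*

*(a) $\|x^t-x^T\|\le C'\rho^t$ for all $t$, and $\displaystyle T\le\frac{\log n}{\log(1/\rho)}+C'$;*

*(b) $\displaystyle T\ge\frac{\log n}{\log(1/\rho)}-C'$, provided that $\|\Pi(x^0-x^*)\|\ge b+C_0\|x^0-x^*\|^2$.*

*Proof.* Here $C$ may also depend on $\rho$. Apply Lemma 3.3 with a constant $K\ge K_0$ such that $3e^{-\sqrt K}\le\delta$. Put $e_t=x^t-c$, $s_t=\|e_t\|$ and $\tau=(1+\rho)/2$. Observe that

$$\omega(s)/s=s+(\kappa/s)^{1/10}+\kappa/s.\tag{16}$$

We can thus choose a small $r$ and a large $D$, independent of $K$, so that the error bound of Lemma 3.3(b) is at most $(\tau-\rho)s$ for $D\kappa\le s\le2r$. For large $n$ we have $s_0\le2r$ and $D\kappa\le2r$. Since $\omega$ is increasing, induction gives

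$$s_{t+1}\le\tau\max\{s_t,D\kappa\}.$$

So the iterates enter the *core* $\{x:\|x-c\|\le D\kappa\}$ at some time $t_1$ and never leave it. In particular $x^T$ lies in the core.

Before time $t_1$, the numbers $s_t$ decrease by a factor of at least $1/\tau$ per step and lie in $[D\kappa,2r]$. Each of the three terms of (16) is therefore summable as a geometric series, and $\sum_{t<t_1}\omega(s_t)/s_t\le C$. Multiplying the inequalities $s_{t+1}\le(\rho+C\omega(s_t)/s_t)s_t$ gives

$$s_t\le\max\{Cs_0\rho^t,D\kappa\}\quad\text{for all }t.\tag{17}$$

Hence $t_1\le\log n/\log(1/\rho)+C$. By Lemma 3.3(a) and (5), at most $2^{CK}$ iterates before time $T$ lie in the core. This proves the bound on $T$ in (a).

For $t<T$ that bound gives $\kappa=K/n\le C'\rho^t$. The bound on $\|x^t-x^T\|$ then follows from (17), after enlarging $C'$. For $t\ge T$ it is trivial.

For (b), use $\Pi M=\rho\Pi$ and (17). Whenever $\rho^t\ge\kappa$,

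$$\rho^{-t}\|\Pi e_t\|\ge\|\Pi e_0\|-C\sum_{i<t}\rho^{-i}\omega(s_i)\ge\|\Pi e_0\|-Cs_0^2-C(\kappa/\rho^t)^{1/10}.$$

Take $C_0$ to be twice the coefficient of $s_0^2$. Since $|c-x^*|\le Cn^{-1/10}$, the hypothesis of (b) gives $\|\Pi e_0\|-Cs_0^2\ge b/2$ for large $n$. So $s_t\ge b\rho^t/4>D\kappa$ as long as $\rho^t/\kappa$ exceeds a constant depending on $b$. For all such $t$ we have $t<T$, which proves (b). □

The proof of (a) uses only that $\rho\in(0,1)$ bounds the norm of $M$. If $M=0$, then (a) holds with any number in $(0,1)$ in place of $\rho$.

Condition (iii) cannot be dropped. In the example of Section 1, take the thresholds independent and uniform on $[0,1]$. Every point of $(0,1)$ is then a local minimizer satisfying (i) and (ii), and (3) iterates the empirical distribution function. By Donsker's theorem, with probability close to one, all steps in $[0,1]$ have length $O(n^{-1/2})$ and a small fixed neighborhood of $1/2$ contains no fixed point. Starting from $1/2$, the stopping time is thus at least of order $\sqrt n$.

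We turn to arbitrary starts. A trajectory can linger near a saddle before moving on, so we express the linear rate by counting steps:

$$\#\{t:|x^{t+1}-x^t|>\varepsilon\}\le C'\big(1+\log\min\{n,1/\varepsilon\}\big)\quad\text{for all }x^0\in X,\ \varepsilon\in[0,1].\tag{18}$$

This says that the step lengths, sorted by size, decay geometrically. For $\varepsilon=0$ it says that $T\le C'(1+\log n)$.

Call $x$ *$\eta$-critical* if $|x|\le2/\lambda$ and some $q$ with $|q|\le1$ satisfies, for all $|y|\le R$,

$$U(y)\ge U(x)+\langle q,y-x\rangle-\eta,\qquad V(y)\ge V(x)+\langle q,y-x\rangle-\eta.\tag{19}$$

The 0-critical points are exactly the critical points.

**Lemma 4.2.** *There is $r>0$, depending only on $\lambda,m,L$, with the following property. Suppose that $F$ has at most $N_0$ critical points, all $L$-regular. Suppose also that, for some $\eta>0$, every $\eta$-critical point is within $r$ of one of them. Then (18) holds with probability at least $1-\delta$, where $C'$ depends only on $\lambda,m,L,N_0,\eta,\delta$.*

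*Proof.* Since $T\le2^{mn}$, we may assume that $n$ is large. Take $r\le1/(4L^2)$ and $\eta'=\min\{\eta/6,r\}$. Choose a constant $K\ge K_0$ with $3N_0e^{-\sqrt K}\le\delta/2$. By (6) and Markov's inequality, the following hold together with probability at least $1-\delta$:

- the conclusion of Lemma 3.3 at every critical point;
- $|u-U|\le\eta'$ and $|v-V|\le\eta'$ on $B(0,R)$.

Consider the steps $1\le t<T$, and call a step *short* if its length is at most $\eta'$. The objective is 4-Lipschitz on $B(0,2/\lambda)$, so by (4) only a bounded number of steps are not short. The short steps therefore form a bounded number of runs of consecutive indices.

If step $t$ is short, then $q=v'(x^t)\in\partial u(x^{t+1})$ shows that $x^t$ is $6\eta'$-critical. Distinct critical points are at least $L^{-2}>3r$ apart. So all $x^t$ in a run lie within $r$ of the same critical point. Let $c$ and $M$ belong to that point, and put $e_t=x^t-c$. Then $|e_t|\le2r$ in the run.

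Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $M$ for the parts of its spectrum below and above 1. Put

$$d_t=\max\{\|\Pi_-e_t\|,\|\Pi_+e_t\|\},\qquad\alpha=\frac1{1+L^{-2}},\qquad\tau=\frac{1+\alpha}2.$$

For small $r$, Young's inequality bounds the error in Lemma 3.3(b) by $(\tau-\alpha)d_t+C\kappa$. At an interior index of the run, therefore,

$$\|\Pi_-e_t\|\le\tau d_{t-1}+C\kappa,\qquad\|\Pi_+e_t\|\le\alpha d_{t+1}+(\tau-\alpha)d_t+C\kappa.$$

Thus $d_t\le\tau\max\{d_{t-1},d_t,d_{t+1}\}+C\kappa$. By induction on $\ell$,

$$|e_t|\le C(\tau^\ell+\kappa)\quad\text{if $t$ is at least $\ell$ away from both ends of the run.}\tag{20}$$

All but $O(\log n)$ iterates of a run hence lie in $B(c,C\kappa)$. By Lemma 3.3(a) and (5), that ball contains at most $2^{CK}$ of them. This gives $T\le C'(1+\log n)$, which proves (18) when $\varepsilon$ is at most a constant multiple of $\kappa$. For larger $\varepsilon$, (20) shows that each run has $O(1+\log(1/\varepsilon))$ steps longer than $\varepsilon$. □

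**Theorem 4.3.** *Let the terms be i.i.d., and suppose that every critical point of $F$ is regular. For each $\delta>0$ there is $C'$, independent of $n$, such that (18) holds with probability at least $1-\delta$.*

*Proof.* Here $F$ does not depend on $n$. Let $x_k$ be $\eta_k$-critical with vectors $q_k$, where $\eta_k\to0$. Along a subsequence, $x_k\to x$ and $q_k\to q$ weakly.

Insert $y=x_k\pm\frac\lambda4(x_k-x)$ in the inequality for $V$ in (19). Weak continuity of $V$ gives $\langle q_k,x_k-x\rangle\to0$. The inequality for $U$ with $y=x$ then gives $\limsup U(x_k)\le U(x)$. Since $U-\frac\lambda2|\cdot|^2$ is weakly sequentially continuous, $\limsup|x_k|\le|x|$. So $x_k\to x$ in norm, and passing to the limit in (19) shows that $x$ is critical.

The critical set is therefore compact. It is discrete by (7), hence finite, and one $L$ serves all its points. The same subsequence argument shows that, for small $\eta$, every $\eta$-critical point is within $r$ of the critical set. Lemma 4.2 applies. □

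Finally we remove all assumptions on the data. Fix any program (1), and let $X_0$ be the span of its slopes. Let $\gamma$ be a standard Gaussian vector in $X_0$, and let $\gamma_{ij},\gamma'_{ij}$ be standard normal, all independent. The *$\sigma$-perturbed program* has the same slopes and the offsets

$$b_{ij}+\sigma\big(\gamma_{ij}+\langle a_{ij},\gamma\rangle\big),\qquad b'_{ij}+\sigma\big(\gamma'_{ij}+\langle a'_{ij},\gamma\rangle\big).\tag{21}$$

The noise has covariance $\sigma^2$ times the sum of the identity and the Gram matrix of the slopes, so it can be generated from kernel values alone. Each offset has variance at most $2\sigma^2$. The expected change of the objective, in supremum norm, is at most $4\sigma\sqrt{\log2m}$.

All iterates after $x^0$ lie in $X_0$, so we may take $X=X_0$. Given $\gamma$, the terms are independent, and we let $U,V,F$ denote conditional expectations. The independent part of the noise will give (i) and (ii), and the common part will give (iii). From here on $C$ depends only on $\lambda,m,\sigma$.

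**Lemma 4.4.** *For every $\gamma$, the bounds in (i) and (ii) hold on all of $X$ with $L=C$. For all $\varepsilon$ below a constant depending only on $\lambda,m,\sigma$, with probability at least $1-C\varepsilon$ over $\gamma$:*

*(a) wherever $|\nabla F|\le\varepsilon^2$, the Hessian $\nabla^2F$ has an inverse of norm at most $1/\varepsilon$;*

*(b) $F$ has at most $(C/\varepsilon)^C$ critical points.*

*Proof.* If a term lies in $N(c,r)$, then two pieces of one of its functions differ by at most $2r$ at $c$. Given $\gamma$, each such difference is normal with variance $2\sigma^2$. This gives (i).

The function $\varphi(t)=\mathbb E\max_j(t_j+\sigma\gamma_{1j})$ on $\mathbb R^m$ is a Gaussian convolution of a Lipschitz function. Its second and third derivatives are therefore bounded by $C$. Let

$$\bar g(y)=\frac1n\sum_i\varphi\big((\langle a_{ij},y\rangle+b_{ij})_{j\le m}\big),$$

and define $\bar h$ in the same way. Up to additive constants,

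$$U(x)=\tfrac\lambda2|x|^2+\bar g(x+\sigma\gamma),\qquad V(x)=\bar h(x+\sigma\gamma).$$

This gives (ii). Moreover $\nabla^2\bar h\preceq C_1Q$, where $C_1$ depends only on $m,\sigma$, and $Q=\frac1n\sum_{i,j}a'_{ij}\otimes a'_{ij}$ has trace at most $m$.

*Reduction to bounded dimension.* Put $\Gamma(y)=\lambda y+\nabla\bar g(y)-\nabla\bar h(y)$ and $\zeta=\lambda\sigma\gamma$. The map $\Gamma$ is deterministic. For $y=x+\sigma\gamma$,

$$\nabla F(x)=\Gamma(y)-\zeta,\qquad\nabla^2F(x)=D\Gamma(y).$$

Let $Y$ be spanned by the eigenvectors of $Q$ with eigenvalue above $\lambda/(2C_1)$. Then $d=\dim Y\le C$, and the $Y^\perp$ block of $D\Gamma$ is at least $\lambda/2$ everywhere. If $d=0$, then $F$ is strongly convex and we are done.

Otherwise condition on the component $\zeta_\perp$. By strong convexity, each $p\in Y$ has a unique $y(p)\in p+Y^\perp$ with $\Gamma_\perp(y(p))=\zeta_\perp$. Put $\tilde\Gamma(p)=\Gamma_Y(y(p))$. By implicit differentiation, $y(\cdot)$ and $\tilde\Gamma$ have derivatives that are bounded by $C$ and $C$-Lipschitz. The derivative $D\tilde\Gamma$ is the Schur complement of the $Y^\perp$ block in $D\Gamma$. Also $|\tilde\Gamma(p)-\lambda p|\le2$.

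Suppose (a) fails at $y$, and let $p=y_Y$. Then $|y-y(p)|\le2\varepsilon^2/\lambda$, so $D\Gamma(y(p))$ has a singular value at most $C\varepsilon$. When $D\tilde\Gamma$ is invertible, block inversion bounds the norm of $D\Gamma^{-1}$ by $C(1+|D\tilde\Gamma^{-1}|)$. For small $\varepsilon$ it follows that

$$|\tilde\Gamma(p)-\zeta_Y|\le C\varepsilon^2\quad\text{and}\quad D\tilde\Gamma(p)\text{ has a singular value at most }C\varepsilon.\tag{22}$$

*The measure of bad values.* We use the covering argument of the quantitative Sard theorem [24]. Fix a unit ball in $Y$. If $\zeta_Y$ lies in it, any $p$ satisfying (22) lies in a fixed ball of radius $4/\lambda$. Cover the latter by $(C/\varepsilon)^d$ balls of radius $\varepsilon$.

On a small ball that contains such a $p$, the map $\tilde\Gamma$ is within $C\varepsilon^2$ of its linearization at $p$. The corresponding values $\zeta_Y$ thus lie in a box with one side $C\varepsilon^2$ and $d-1$ sides $C\varepsilon$. The bad values in each unit ball therefore have volume at most $C\varepsilon$. Since $\zeta_Y\sim N(0,\lambda^2\sigma^2I_d)$ is independent of $\zeta_\perp$, summing over a lattice covering by unit balls bounds their probability by $C\varepsilon$. This proves (a).

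When (a) holds, Taylor's formula shows that critical points are at least $\varepsilon/C$ apart. Each has the form $y(p)-\sigma\gamma$ with $|\lambda p-\zeta_Y|\le2$. Since $y(\cdot)$ is $C$-Lipschitz, a packing bound in $Y$ gives (b). □

**Theorem 4.5.** *For all $\lambda,\sigma,\delta>0$ and $m\ge1$ there is $C'=C'(\lambda,m,\sigma,\delta)$ with the following property. Take any $n$ and any program (1)–(2), in any dimension. With probability at least $1-\delta$, CCCP on the $\sigma$-perturbed program satisfies (18). In particular, from every starting point it reaches an exact fixed point within $C'(1+\log n)$ iterations.*

*Proof.* Choose $\varepsilon$ so that Lemma 4.4 fails with probability at most $\delta/2$, and fix a $\gamma$ for which it holds. All critical points of $F$ are then $L$-regular with $L=\max\{C,1/\varepsilon\}$, and there are at most $N_0=(C/\varepsilon)^C$ of them. Let $r$ be given by Lemma 4.2.

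Let $x$ be $\eta$-critical with $\eta\le1$. Inserting $y=x+\sqrt\eta\,e$ in (19), for unit vectors $e$, shows that $\nabla U(x)$ and $\nabla V(x)$ are both within $C\sqrt\eta$ of $q$. So $|\nabla F(x)|\le C\sqrt\eta$.

For small $\eta$, Lemma 4.4(a) applies at $x$. Since the Hessian is Lipschitz, for still smaller $\eta$ the map

$$y\mapsto y-\nabla^2F(x)^{-1}\nabla F(y)$$

is a $\frac12$-contraction of $B(x,2C\sqrt\eta/\varepsilon)$ into itself. Its fixed point is a critical point. We can therefore choose $\eta$, depending only on $\lambda,m,\sigma,\delta$, so that every $\eta$-critical point is within $r$ of a critical point. Apply Lemma 4.2 conditionally on $\gamma$, with $\delta/2$ in place of $\delta$. □

The order $\log n$ is optimal. Take $X=\mathbb R$, $g_i=\max\{0,1-x\}$ and $h_i=\max\{0,-x\}$ for all $i$. Given $\gamma$, the function $F$ does not depend on $n$. Its global minimizers are almost surely regular by Lemma 4.4, and they have $\rho>0$ because $V''>0$. So Theorem 4.1(b) applies.

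Theorem 4.5 covers the four SVM models of Section 1 with any bounded kernel and any training set. Theorems 4.1 and 4.3 need no perturbation, and for ramp-loss and transductive SVM conditions (i) and (ii) have a simple sufficient condition. In these models $g_i$ and $h_i$ are sums of hinges $\max\{0,t\pm\langle x,\phi(\xi_i)\rangle\}$. Suppose that:

- the inputs $\xi$ of each class have a compactly supported $C^1$ density on a Euclidean space;
- the feature map $\phi$ is $C^2$, as it is for Gaussian and polynomial kernels;
- the decision function $\langle x^*,\phi(\cdot)\rangle$ has nonzero gradient at all points of the support where a hinge has its kink.

By the implicit function theorem, the kink surfaces are then locally graphs that depend on $x$ in a $C^2$ manner. Integrating across them with a partition of unity gives (i) and (ii). What remains is (iii), the usual nonsingular Hessian assumption of asymptotic statistics. In this setting Theorem 4.1 says that solving the training problem exactly takes about twice the $\log\sqrt n/\log(1/\rho)$ iterations needed to reach accuracy $n^{-1/2}$.

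Our bounds hold in probability, not in expectation. Their constants are large, and we do not obtain polynomial dependence on $m$, $1/\lambda$, $1/\sigma$ or $1/\delta$. The polyhedral side constraints allowed in [1] are not treated here.

## References

[1] I. E.-H. Yen, N. Peng, P.-W. Wang, and S.-D. Lin. On convergence rate of concave-convex procedure. NIPS Workshop on Optimization for Machine Learning, 2012.

[2] A. L. Yuille and A. Rangarajan. The concave-convex procedure. Neural Computation, 15:915–936, 2003.

[3] R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. ICML, 2006.

[4] R. Collobert, F. Sinz, J. Weston, and L. Bottou. Large scale transductive SVMs. Journal of Machine Learning Research, 7:1687–1712, 2006.

[5] C.-N. J. Yu and T. Joachims. Learning structural SVMs with latent variables. ICML, 2009.

[6] C. B. Do, Q. V. Le, C. H. Teo, O. Chapelle, and A. J. Smola. Tighter bounds for structured estimation. Advances in Neural Information Processing Systems 21, 2009.

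[7] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. Acta Mathematica Vietnamica, 22:289–355, 1997.

[8] B. K. Sriperumbudur and G. R. G. Lanckriet. On the convergence of the concave-convex procedure. NIPS, 2009.

[9] R. Salakhutdinov, S. Roweis, and Z. Ghahramani. On the convergence of bound optimization algorithms. UAI, 2003.

[10] H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Convergence analysis of difference-of-convex algorithm with subanalytic data. Journal of Optimization Theory and Applications, 179, 2018.

[11] Y.-S. Niu. On the convergence analysis of DCA. arXiv:2211.10942.

[12] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). arXiv:2109.13566.

[13] A. Yurtsever and S. Sra. CCCP is Frank-Wolfe in disguise. arXiv:2206.12014.

[14] S. Gratton and Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970.

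[15] S. Balakrishnan, M. J. Wainwright, and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. Annals of Statistics, 45, 2017.

[16] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. Annals of Statistics, 46, 2018.

[17] Z. Qi, Y. Cui, Y. Liu, and J.-S. Pang. Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization. arXiv:1910.02488.

[18] P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

[19] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, 51, 2004.

[20] O. Bousquet and A. Elisseeff. Stability and generalization. Journal of Machine Learning Research, 2, 2002.

[21] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. Discrete & Computational Geometry, 4, 1989.

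[22] T. Graepel, R. Herbrich, and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. Machine Learning, 59, 2005.

[23] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

[24] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. Mathematische Annalen, 264, 1983.
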